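\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Xn}{\mathbf{X}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RL}{\mathbb{R}}
\newcommand{\IND}{\mathbb{I}}
\newcommand{\clA}{\mathcal{A}}
\newcommand{\clE}{\mathcal{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bl}{\bar{\lambda}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tp}{\intercal}

\title{Bayesian causal discovery:\\ Efficient sampling without posterior concentration,\\ and a separation between priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational cost of Bayesian causal discovery for linear structural equations with equal-variance Gaussian noise and Gaussian priors on the edge weights. The number of variables $d$ grows, and the sample size is $n=d^\alpha$. The true model is assumed to have a well-conditioned covariance matrix and edge weights bounded away from zero. We compare two standard priors on directed acyclic graphs (DAGs): the uniform prior, and the order prior, which first draws a causal order. For $\alpha>4$ both posteriors concentrate on the true DAG. For $3<\alpha<4$ neither concentrates on any DAG, and the two priors then lead to problems of different complexity. Under the order prior, the posterior can be sampled in polynomial time with vanishing total variation error, whatever the depth of the true DAG, and the optimal edge detector can be implemented to any fixed tolerance. Under the uniform prior, both tasks are NP-hard under randomized reductions, for typical data from a worst-case true model. The sampler rests on a correlation inequality for the linear extensions of an arbitrary partial order.
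\end{abstract}

\section{Introduction}

A Bayesian analysis of a causal system reports a posterior distribution on directed acyclic graphs (DAGs). It adds to a point estimate only when this distribution is spread over many graphs. It is therefore important to know whether the posterior can be computed in that case.

The linear model with equal-variance Gaussian noise is a natural place to ask, since its DAG is identifiable~\cite{PB} and can be estimated in polynomial time~\cite{CDW}. Lungu, Shaska, Kontoyiannis and Mitra~\cite{LSKM} analyzed its posterior for a fixed number $d$ of variables, with a uniform prior on DAGs. They found that graphs which omit a true edge are discarded exponentially fast in the sample size $n$, whereas the odds of a spurious edge decay no faster than $1/\sqrt n$. Related dichotomies appear in~\cite{CNB,LDWK}. They also showed that the optimal edge detector of~\cite{SM} is obtained by thresholding posterior edge probabilities. They approximated these by Markov chain Monte Carlo (MCMC), without a bound on the number of steps required.

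The usual alternative to the uniform prior is the {\em order prior} of Friedman and Koller~\cite{FK}, see also~\cite{KS}, which draws a causal order and then a graph consistent with it. Samplers based on it were observed to mix much better. However, it weights each DAG by its number of topological orders. This is commonly regarded as a bias, and methods such as importance reweighting~\cite{EW} and partition MCMC~\cite{KM} were designed to remove it.

Polynomial mixing bounds were proved for variable selection in~\cite{YWJ} and for equivalence classes of DAGs in~\cite{ZC}. Both use conditions under which the posterior concentrates on one model. Concentration for an order-based posterior with equal variances is proved in~\cite{CCZ}. For a single sparse regression, Kumar et al.~\cite{KSTZ} sample the posterior without concentration: they first find the strong coefficients and then use a product approximation for the rest. Our sampler follows that outline. The additional difficulty for DAGs is that acyclicity couples all the regressions, through directed paths of unbounded length. On the negative side, finding a high-scoring DAG is NP-hard even with unlimited data~\cite{CHM}. That result does not apply here, where the true DAG is easy to find.

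We let $d$ grow and take $n=d^\alpha$. The true covariance matrix is assumed to have eigenvalues bounded away from $0$ and $\infty$, and the true edge weights are bounded away from $0$. We prove the following.

{\bf (i)} If $\alpha>4$, the posterior concentrates on the true DAG under either prior. If $3<\alpha<4$, the largest posterior probability of a DAG tends to~$0$ (Theorem~\ref{thm:conc}).

{\bf (ii)} Under the order prior, for every $\alpha>3$, the posterior can be sampled in polynomial time with vanishing total variation error (Theorem~\ref{thm:order}). This is our main result.

{\bf (iii)} Under the uniform prior, for every $3<\alpha<4$, this is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:hard}).

{\bf (iv)} The same separation holds for approximating the optimal edge detector (Theorem~\ref{thm:det}).

So, in this range, the bias of the order prior is what makes the computation feasible, and no efficient method can always remove it unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We are not aware of an earlier complexity separation between the two priors on correctly specified data. The theorems also allow a penalty $d^{-\kappa}$ per edge, provided $\alpha>2$; then $\alpha+2\kappa$ takes the place of $\alpha$. We do not know whether the exponent $3$ in {\bf (ii)} can be lowered.

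The reason for the separation can be described informally. A posterior sample contains about $d^2/\sqrt n$ spurious edges, and these must agree on how the long directed paths of the true DAG are interleaved. The uniform prior selects the interleaving that admits the greatest total weight of spurious edges. Finding it is a scheduling problem. The order prior also counts the orders that realize each interleaving, and this count is too strong for $d^{1/2-c}$ randomly placed edges to overcome. We make this precise through an inequality that holds for every partial order (Proposition~\ref{prop:poset}).

\section{The setting}

\subsection{The Bayesian linear causal model}

The data $\Xn$ are $n$ independent copies of $X=(X(1),\ldots,X(d))^\tp$, where
$$X=AX+\epsilon,\qquad \epsilon\sim N(0,I).$$
The noise variance is known and has been scaled to~$1$. The {\em structure} $S$ of $A$ contains the edge $(i,j)$, from $i$ to its {\em head} $j$, when $A_{ji}\ne0$. It is required to be a DAG. As in~\cite{LSKM}, given $S$ the weights have independent $N(0,\sigma_w^2)$ priors. For $S$ we use either the {\em graph prior} or the {\em order prior},
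$$\pi_G(S)\propto\rho^{|S|},\qquad
\pi_O(S)\propto\rho^{|S|}\cdot\#\{\mbox{topological orders of }S\},$$
where $|S|$ is the number of edges. For $\rho=1$, $\pi_G$ is the uniform prior of~\cite{LSKM}, while $\pi_O$ draws a uniform order and then a uniform DAG consistent with it. Neither prior restricts the degrees.

Throughout, we fix rational constants $\sigma_w>0$, $B\ge16$, $\alpha>2$ and $\kappa\ge0$, and we let
$$n=\lceil d^\alpha\rceil,\qquad \rho=d^{-\kappa},\qquad \beta=\alpha+2\kappa,\qquad
\lambda=\frac{\rho}{\sigma_w\sqrt n}\asymp d^{-\beta/2}.$$
The data are generated by a matrix $A^*$, with structure $S^*$ and parent sets $P_j$. We assume that $A^*$ belongs to the class $\clA_d$ defined by two conditions: the covariance $\Sigma$ of $X$ satisfies $B^{-1}I\preceq\Sigma\preceq BI$, and every nonzero weight has absolute value at least $1/B$. Since $\|I-A^*\|_\op^2\le B$, the weights and degrees of $A^*$ are bounded. Its depth is arbitrary.

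Limits are taken as $d\to\infty$. All constants and $o(1)$ terms are uniform over $\clA_d$, and ``w.h.p.'' means with probability $1-o(1)$. Algorithms are randomized, know the fixed constants, and read the data to polynomially many bits. Rounding at this precision is negligible in everything below, and we ignore it.

The first lemma says that the true edges cause no difficulty. Its algorithm is the top-down method of~\cite{CDW}. The results of this section are proved in Appendix~\ref{app:setting}.

\begin{lemma}\label{lem:true}
There is a polynomial-time algorithm that w.h.p.\ returns $S^*$ and a matrix $\hat A$ with $\|\hat A-A^*\|_\op=o(1)$. Under either prior, w.h.p., the DAGs that do not contain $S^*$ have total posterior probability at most $\ee^{-cn}$.
\end{lemma}

\subsection{The posterior}

Let $x_j\in\RL^n$ hold the observations of $X(j)$, and let $x_Q$ be the matrix with columns $x_i$, $i\in Q$. Integrating out the weights, the posterior probability of a DAG with parent sets $Q_j$ is proportional to its prior probability times $\prod_jm_j(Q_j)$, where
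\begin{equation}\label{eq:m}
m_j(Q)=\det(I+\sigma_w^2x_Q^\tp x_Q)^{-1/2}
\exp\Big\{-\frac12\min_w\Big(\|x_j-x_Qw\|^2+\frac{\|w\|^2}{\sigma_w^2}\Big)\Big\}.
\end{equation}

Let $\nu$ be the uniform distribution on the topological orders of $S^*$. A pair $(i,j)$ is {\em forward} in an order if $i$ precedes $j$. For a set $F$ of pairs, $\nu(F)$ is the probability that all of them are forward, and $p_e=\nu(\{e\})$. A {\em candidate} is a pair $e\notin S^*$ with $p_e>0$, and $\clE$ is the set of candidates. We identify $F\subseteq\clE$ with the graph $S^*\cup F$, which is acyclic exactly when $\nu(F)>0$. Two distinct candidates $e,f$ {\em conflict} if they have the same head or if $\nu(\{e,f\})=0$.

The odds of a candidate $e=(i,j)$ are
$$b_e=\rho\,m_j(P_j\cup\{i\})/m_j(P_j).$$
To approximate them, let $v_e=\Var(X(i)\,|\,X(P_j))\in[B^{-1},B]$, and define the unit vector $c_e\in\RL^d$ by
$$X(i)-\E[X(i)\,|\,X(P_j)]=\sqrt{v_e}\;c_e^\tp\epsilon .$$
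Since $i$ is not a descendant of $j$, we have $c_e(j)=0$. Given independent $N(0,1)$ variables $g_{uv}=g_{vu}$, $u<v$, let
$$z_e=\sum_{u\ne j}c_e(u)g_{uj},\qquad a_e=\lambda v_e^{-1/2}\ee^{z_e^2/2}.$$
On the sets $F\subseteq\clE$ whose members have distinct heads, define the distributions
$$\mu_G(F)\propto\IND\{\nu(F)>0\}\prod_{e\in F}a_e,\qquad
\mu_O(F)\propto\nu(F)\prod_{e\in F}a_e.$$

Let $\tau=\sqrt{6\log d}$, $\bl=2\tau\sqrt B\,\lambda$ and $\Omega=\{\max_e|z_e|\le\tau\}$. Each $z_e$ is standard normal, so $\Omega$ holds w.h.p.\ and $\E[a_e\IND_\Omega]\le\bl$. By Markov's inequality,
\begin{equation}\label{eq:suma}
\sum_ea_e\le\bl d^2\log d=d^{2-\beta/2+o(1)}\quad\mbox{w.h.p.}
\end{equation}

We will often use two facts about distributions of the form $\mu_a(F)\propto w(F)\prod_{e\in F}a_e$, where $w\ge0$ is nonincreasing under inclusion and $w(\emptyset)>0$:
\begin{equation}\label{eq:facts}
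\mu_a(F\supseteq G)\le\prod_{e\in G}a_e,\qquad
\|\mu_a-\mu_{a'}\|_\TV\le\sum_e|a_e-a'_e|.
\end{equation}
The first follows by deleting $G$ from $F$. The second holds because raising one $a_e$ by $t$ adds at most $t$ times the existing total weight.

\begin{proposition}\label{prop:gauss}
If $\beta>3$, then $g$ can be defined as a function of the noise in such a way that, w.h.p., $\max_e|\log(a_e/b_e)|=o(1)$, $\sum_e|a_e-b_e|=o(1)$, and
$$\|\pi_G(\cdot|\Xn)-\mu_G\|_\TV=o(1),\qquad\|\pi_O(\cdot|\Xn)-\mu_O\|_\TV=o(1).$$
\end{proposition}

\begin{lemma}\label{lem:field}
The correlation matrix $R$ of $(z_e)_{e\in\clE}$ has the following properties.

{\rm (a)} If $e\neq f$ do not conflict, then $R_{ef}=0$. If they have the same head, then $|R_{ef}|\le1-B^{-2}$.

{\rm (b)} $\|R\|_\op\le2B^2$. Hence, for each $e$ and $\delta>0$, at most $4B^4/\delta^2$ candidates $f$ have $|R_{ef}|\ge\delta$.

{\rm (c)} For any functions $h_e$, $\Var\big(\sum_eh_e(z_e)\big)\le2B^2\sum_e\E[h_e(z_e)^2]$.
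\end{lemma}

\section{Posterior concentration}

We first locate the sample size at which posterior uncertainty disappears.

\begin{theorem}\label{thm:conc}
Let $A^*\in\clA_d$, and let $\pi$ be either prior. If $\beta>4$, then $\pi(S^*|\Xn)=1-o(1)$ w.h.p. If $3<\beta<4$, then $\max_S\pi(S|\Xn)=o(1)$ w.h.p.
\end{theorem}

\noindent{\sc Proof.}
By Proposition~\ref{prop:gauss}, it is enough to consider $\mu\in\{\mu_G,\mu_O\}$. By~\eqref{eq:suma} and~\eqref{eq:facts}, the mean of $|F|$ under $\mu$ is w.h.p.\ at most $d^{2-\beta/2+o(1)}$. This proves the first claim, and it shows that the sets with $|F|>d/2$ have total probability $o(1)$.

Suppose $|F|\le d/2$ and $\mu(F)>0$. If the head of $e$ is not used by $F$, then $\mu(F\cup\{e\})\ge\mu(F)a_e\nu(e|F)$. Every topological order has at least $d^2/8-O(d)$ forward candidates with unused heads, and $a_e\ge\lambda/\sqrt B$. Summing over $e$ gives $1\ge c\lambda d^2\mu(F)$, and $\lambda d^2\to\infty$ when $\beta<4$.
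\qed

\section{Posterior sampling: Order prior}

\begin{theorem}[Efficient sampling under the order prior]\label{thm:order}
Let $\beta>3$. There is a polynomial-time algorithm such that, for every $A^*\in\clA_d$, w.h.p.\ over the data, the law of its output is within total variation distance $o(1)$ of $\pi_O(\cdot|\Xn)$.
\end{theorem}

The plan is to replace $\nu(F)$ by $\prod_{e\in F}p_e$. Define
$$r(F)=\frac{\nu(F)}{\prod_{e\in F}p_e},\qquad
q(F)\propto\IND\{\mbox{no two members of $F$ conflict}\}\prod_{e\in F}a_ep_e,$$
so that $\mu_O(F)\propto q(F)r(F)$. It is not enough to show that $r$ is close to $1$ for most $F$, since rare sets with very large $r$ could dominate $\mu_O$. We show that $r$ is close to $1$ in $L^1(q)$. This takes three steps, proved in Appendix~\ref{app:order}.

The first step bounds the effect of one comparison on all the others. Its use of the FKG inequality is in the spirit of Shepp's proof of the XYZ inequality~\cite{Shepp}.

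\begin{proposition}\label{prop:poset}
Let $\nu$ be the uniform distribution on the linear extensions of any partial order on $d\ge2$ points. For an ordered pair $e$ with $\nu(e)>0$, let $\Delta(e)=\sum_f|\nu(f|e)-\nu(f)|$, where the sum is over all ordered pairs. Then, for an absolute constant $C$,
\begin{align}
\sum_e\nu(e)\Delta(e)&\le Cd^3\log d,\label{eq:avg}\\
\Delta(e)&\le Cd^{3/2}(\log d)\Big(1+\sqrt{\log(1/\nu(e))}\Big).\label{eq:max}
\end{align}
\end{proposition}

The left side of~\eqref{eq:avg} is the sum of the absolute covariances of all pairs of comparisons. It has order $d^3$ for the empty partial order, so~\eqref{eq:avg} is sharp up to the logarithm.

The second step deduces that $r$ is close to $1$ for any sufficiently diffuse random set.

\begin{lemma}\label{lem:decouple}
Let $\beta>3$. Let $\bar q$ be a measure of total mass at most $1$ on the subsets of $\clE$, such that
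\begin{equation}\label{eq:stable}
\bar q(F\cup\{e\})\le\bl\,p_e\,\bar q(F)\quad\mbox{for all $F$ and all $e\notin F$.}
\end{equation}
Then $\sum_F\bar q(F)|r(F)-1|=O(\bl^2d^3\log d+\bl)=o(1)$.
\end{lemma}

The distribution $q$ itself does not satisfy~\eqref{eq:stable} when $\beta<4$, because many of the $a_e$ are then large. The third step shows that its average over the data does.

\begin{lemma}\label{lem:stable}
The measure $\bar q(F)=\E[q(F)\IND_\Omega]$ satisfies~\eqref{eq:stable}.
\end{lemma}

\noindent{\sc Proof of Theorem~\ref{thm:order}.}
Let $\delta=\min\{(\beta-3)/24,\,1/4\}$ and $K=\lceil12B^2\rceil$. The algorithm is as follows.
\begin{enumerate}
\item Find $S^*$ and $\hat A$ by Lemma~\ref{lem:true}. Compute the odds $b_e$, and the matrix $\hat R$ obtained by using $\hat A$ in place of $A^*$ in the definition of $R$.
\item Sample topological orders of $S^*$ to obtain estimates $\hat p_e$ that are w.h.p.\ all within $1/d$ of $p_e$.
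\item {\em Link} two candidates if they conflict, $\min\{b_e,b_f\}\ge d^{-1/2}$, and $|\hat R_{ef}|\ge\delta$. If a connected component of the links has $K$ or more members, return $S^*$.
\item Independently in each component, including the singletons, draw a subset with no linked pair, with probability proportional to the product of $b_e\hat p_e$ over its members. Let $F$ be the union of these subsets. Return $S^*\cup F$ if it is acyclic, and $S^*$ otherwise.
\end{enumerate}
The linear extensions of any partial order can be sampled to total variation accuracy $t$ in time polynomial in $d$ and $\log(1/t)$~\cite{BD}. So the algorithm runs in polynomial time.

Since $\mu_O\propto qr$, we have $\|\mu_O-q\|_\TV\le\sum_Fq(F)|r(F)-1|$. Lemmas~\ref{lem:decouple} and~\ref{lem:stable} give $\E[\|\mu_O-q\|_\TV\IND_\Omega]=o(1)$. In view of Proposition~\ref{prop:gauss}, it remains to show that the algorithm approximately samples $q$.

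The vectors $c_e$ are uniformly Lipschitz functions of $A^*$ in operator norm, because $\Sigma$ is well conditioned. By formula~\eqref{eq:R} in the Appendix, $\max_{e,f}|\hat R_{ef}-R_{ef}|=o(1)$ w.h.p. Linked candidates therefore have $|R_{ef}|\ge\delta/2$, and by Lemma~\ref{lem:field}(b) this relation has only $O(d^2)$ connected sets of size $K$. A linked candidate also has $a_e\ge d^{-1/2}/2$, which implies $z_e^2\ge2\log d$ because $\beta>3$. For $K$ given candidates, the probability that all of them satisfy this is at most
$$\Pr\big(2B^2\chi^2_K\ge2K\log d\big)\le2^{K/2}d^{-K/(4B^2)}=O(d^{-3}).$$
So w.h.p.\ the algorithm does not stop at Step~3.

Let $q'(F)\propto\prod_{e\in F}a_ep_e$ on the sets with no linked pair. By~\eqref{eq:suma}, \eqref{eq:facts} and Proposition~\ref{prop:gauss}, Step~4 samples $q'$ up to an error $o(1)$. Moreover, $q$ is $q'$ conditioned on having no conflict. By~\eqref{eq:facts},
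$$\|q-q'\|_\TV\le\sum_{e,f\ \mathrm{conflicting,\ not\ linked}}a_ea_fp_ep_f.$$
We split this sum in two.

If $|R_{ef}|>2\delta$, then one of $a_e,a_f$ is at most $2d^{-1/2}$, as otherwise the pair would be linked. By Lemma~\ref{lem:field}(b) and~\eqref{eq:suma}, these terms add up to $O(d^{-1/2}\sum_ea_e)=o(1)$.

If $|R_{ef}|\le2\delta$, the density of $(z_e,z_f)$ at $(s,t)$ is at most $\exp\{-(s^2+t^2)/(2+4\delta)\}$. Hence
$$\E[a_ea_f\IND_\Omega]\le\bl^2\ee^{2\delta\tau^2}=\bl^2d^{12\delta}.$$
At most $d^3$ pairs share a head. For any other conflicting pair, $p_ep_f=p_e|\nu(f|e)-p_f|$, and these terms add up to $O(d^3\log d)$ by~\eqref{eq:avg}. So the expected total on $\Omega$ is $O(\bl^2d^{3+12\delta}\log d)=o(1)$, by the choice of $\delta$.
\qed

\section{Posterior sampling: Graph prior}

\begin{theorem}[Hardness under the graph prior]\label{thm:hard}
Let $3<\beta<4$. Suppose there is a polynomial-time algorithm such that, for all large $d$ and every $A^*\in\clA_d$, with probability at least $1/2$ over the data, the law of its output is within total variation distance $1/2$ of $\pi_G(\cdot|\Xn)$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
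\end{theorem}

We reduce from the following problem. There are $k$ partially ordered jobs, labeled $1,\ldots,k$, and each is either {\em urgent} or {\em ordinary}. A {\em schedule} is a linear extension. Its cost is the number of pairs in which an ordinary job precedes an urgent one. The next lemma is a form of Lawler's result~\cite{Lawler}.

\begin{lemma}\label{lem:sched}
It is NP-hard to find a schedule of minimum cost.
\end{lemma}

Given the jobs, let $d=k^m$ for a large constant $m$. Represent job $J$ by a directed path, or {\em chain}, of $h=d/k$ nodes. Its edges have weight $\theta_J=1/4$ if $J$ is urgent, and $\theta_J=1/2$ otherwise. Whenever $J$ must precede $J'$, add an edge of weight $1/4$ from node $h+1-J'$ of chain $J$ to node $J$ of chain $J'$. The resulting matrix $A^*$ is acyclic, and its row and column sums are at most $3/4$. So $\|A^*\|_\op\le3/4$ and $A^*\in\clA_d$.

The {\em core} of a chain consists of its nodes $2k+1,\ldots,h-k$. To {\em round} a topological order of $S^*$, choose a uniformly random node from each core, independently, and sort the jobs by the positions of these nodes. The result is always a schedule. The next proposition says that the posterior solves the scheduling problem. It is proved, together with Lemma~\ref{lem:sched}, in Appendix~\ref{app:graph}.

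\begin{proposition}\label{prop:sched}
Let $3<\beta<4$, and let $m$ be a sufficiently large constant. Then w.h.p., uniformly over the scheduling instances, a set $F$ drawn from $\mu_G$ has the following property with probability $1-o(1)$: every topological order of $S^*\cup F$ rounds to an optimal schedule with probability $1-O(1/k)$.
\end{proposition}

\noindent{\sc Proof of Theorem~\ref{thm:hard}.}
Build $A^*$, simulate $n$ observations, run the algorithm, and round a topological order of its output. This takes time polynomial in $k$. By Propositions~\ref{prop:gauss} and~\ref{prop:sched}, it gives an optimal schedule with probability at least $1/4-o(1)$. Repeating this and keeping the best schedule solves the problem of Lemma~\ref{lem:sched}.
\qed

\section{Edge detection}

Let $\chi_{ij}=1$ if $i$ and $j$ are adjacent in $S$, in either direction. By~\cite[Proposition~3]{LSKM}, the detector that minimizes the false negative rate at a given false positive rate compares $\pi(\chi_{ij}=1|\Xn)$ with a threshold. We take the threshold as given and ask whether the comparison can be carried out. Under the graph prior it cannot, even on the pairs about which the posterior is almost certain.

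\begin{theorem}\label{thm:det}
Fix $\xi\in(0,1/2)$.

{\rm (i)} If $\beta>3$, there is a polynomial-time algorithm that, for every $A^*\in\clA_d$, w.h.p.\ estimates all the probabilities $\pi_O(\chi_{ij}=1|\Xn)$ to within $\xi$. It therefore reproduces the optimal detector on every pair whose probability is further than $\xi$ from the threshold.

{\rm (ii)} Let $3<\beta<4$. Suppose a polynomial-time algorithm, for all large $d$ and every $A^*\in\clA_d$, returns with probability at least $2/3$ a graph that contains every pair with $\pi_G(\chi_{ij}=1|\Xn)\ge1-\xi$ and no pair with $\pi_G(\chi_{ij}=1|\Xn)\le\xi$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

Like Theorem~\ref{thm:hard}, part (ii) concerns a worst-case true model. It does not rule out an efficient detector whose error rates, averaged over the prior, are close to optimal. The proof reads the order of two jobs from one pair of nodes, provided by the next lemma, which is proved in Appendix~\ref{app:graph}.

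\begin{lemma}\label{lem:probe}
In the setting of Proposition~\ref{prop:sched}, let $J,J'$ be incomparable jobs. Then w.h.p.\ there are nodes $i$ and $j$, in the middle thirds of chains $J$ and $J'$ respectively, such that
$$a_{ij}\ge\log d,\qquad\sum_{i'\ne i:\,(i',j)\in\clE}a_{i'j}\le1,\qquad a_{ji}\le\frac1{\log d}.$$
\end{lemma}

\noindent{\sc Proof of Theorem~\ref{thm:det}.}
For (i), average $\chi_{ij}$ over $d$ independent runs of the sampler of Theorem~\ref{thm:order}, and apply Hoeffding's inequality.

For (ii), take incomparable jobs $J,J'$ and simulate the data. The reduction knows $A^*$ and the noise, so it can compute the $a_e$ and find $i,j$ as in Lemma~\ref{lem:probe}. An order in which $j$ precedes $i$ rounds to a schedule with $J'$ before $J$ with probability at least $1/10$. The symmetric statement also holds.

Suppose every optimal schedule has $J$ before $J'$. By Proposition~\ref{prop:sched}, $j$ is an ancestor of $i$ with $\mu_G$-probability $o(1)$. When it is not, we may insert $(i,j)$ in place of the spurious edge into $j$, if there is one, without creating a cycle. Therefore
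$$\mu_G\big((i,j)\notin F\big)\le o(1)+\frac{1+\sum_{i'\neq i}a_{i'j}}{a_{ij}}=o(1).$$

Suppose instead that every optimal schedule has $J'$ before $J$. Then $\mu_G((i,j)\in F)=o(1)$ by Proposition~\ref{prop:sched}, and $\mu_G((j,i)\in F)\le a_{ji}=o(1)$.

By Proposition~\ref{prop:gauss}, the algorithm's decision on $\{i,j\}$ distinguishes these two cases with probability $2/3-o(1)$. Take the majority over $k$ independent simulations, add the corresponding precedence constraint, and form the transitive closure. Except with exponentially small probability, the optimal cost is unchanged. If neither case holds, either constraint preserves it. After at most $k^2$ rounds the jobs are totally ordered, and the schedule is optimal.
\qed

\appendices

\section{Proofs of Lemmas~\ref{lem:true} and~\ref{lem:field} and Proposition~\ref{prop:gauss}}\label{app:setting}

Let $\epsilon_j\in\RL^n$ hold the noise values of variable $j$, let $W_{uv}=\epsilon_u^\tp\epsilon_v/n$, and let $\zeta=\sqrt{d/n}$. Since $\alpha>2$, we have $\zeta=o(d^{-1/2})$. By the standard bound on the singular values of a Gaussian matrix~\cite{Versh},
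\begin{equation}\label{eq:W}
\|W-I\|_\op=O(\zeta)\quad\mbox{w.h.p.}
\end{equation}
We work on this event. On it, the sample second moment of every linear combination of the variables is $1+O(\zeta)$ times its variance.

\smallskip
\noindent{\sc Proof of Lemma~\ref{lem:true}.}
Suppose $U$ contains neither $j$ nor any of its descendants. Then $\epsilon(j)$ is independent of $X(U\cup P_j)$, and the definition of $\clA_d$ gives
\begin{equation}\label{eq:gap}
\Var(X(j)|X(U))=1\ \mbox{ if }P_j\subseteq U,\qquad
\Var(X(j)|X(U))\ge1+B^{-3}\ \mbox{ otherwise.}
\end{equation}
Repeatedly select the node with the smallest sample residual variance given the nodes already selected. By~\eqref{eq:W} and~\eqref{eq:gap}, this gives a topological order of $S^*$. A predecessor of $j$ is a parent exactly when omitting it from the regression on all predecessors raises the residual variance above $1+B^{-3}/2$. Least squares on $S^*$ then has entrywise error $O(\zeta)$. As the degrees are bounded, the error in operator norm is also $O(\zeta)$.

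Now let $A$ be supported on a DAG $S\not\supseteq S^*$. Following~\cite{LSKM}, let $M=(I-A)(I-A^*)^{-1}$, and put $N=M^\tp M$ and
$$D=\tr(N-I)=\E\|(I-A)X\|^2-d.$$
We claim that $D\ge c$. Fix a topological order of $S$. If it is also a topological order of $S^*$, the claim follows from~\eqref{eq:gap}. Otherwise, let $u_j$ be the variance of $X(j)$ given its predecessors, and let $\phi(t)=t-1-\log t\ge0$. Since $\prod_ju_j=\det\Sigma=1$, we have $D\ge\sum_j\phi(u_j)$. The first node that precedes one of its true parents has no descendants before it, so $u_j\ge1+B^{-3}$ for that node. This proves the claim.

Since $\det N=1$, we also have $D=\sum_l\phi(t_l)$, where the $t_l$ are the eigenvalues of $N$. The bound $(t-1)^2\le C(\phi(t)+\phi(t)^2)$ then gives $\|N-I\|_F\le CD$. Also $\|W-I\|_F=O(\sqrt d\,\zeta)=o(1)$. So the likelihoods satisfy
$$\log\frac{f(\Xn|A^*)}{f(\Xn|A)}=\frac n2\tr\big((N-I)W\big)\ge\frac{nD}{4}\ge cn,$$
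simultaneously for all such $A$. Taking $w$ to be the true weights in~\eqref{eq:m} shows that the marginal likelihood of $S^*$ is at least $n^{-Cd}f(\Xn|A^*)$. Under both priors, $\pi(S^*)\ge\ee^{-Cd^2}$. The result follows because $d^2=o(n)$.
\qed

\smallskip
\noindent{\sc Proof of Proposition~\ref{prop:gauss}.}
By Lemma~\ref{lem:true}, we may restrict attention to supergraphs of $S^*$. Write $\Pi_Q$ for the projection onto the columns of $x_Q$.

{\em Multiple spurious parents.} Let $T\neq\emptyset$ be such that $(i,j)\in\clE$ for all $i\in T$. By~\eqref{eq:m} and~\eqref{eq:W},
$$\rho^{|T|}\frac{m_j(P_j\cup T)}{m_j(P_j)}\le(C\lambda)^{|T|}\exp\big\{\|\Pi_{P_j\cup T}\,\epsilon_j\|^2/2\big\}=:H_{j,T}.$$
Deleting edges preserves acyclicity and does not reduce the number of topological orders. So, under either prior, the posterior probability that some node has two or more spurious parents is at most $H=\sum_j\sum_{|T|\ge2}H_{j,T}$. The vector $\epsilon_j$ is independent of $x_{P_j\cup T}$, so the squared norm above is chi-squared with $|T|+O(1)$ degrees of freedom. For fixed $t<1$ close to~$1$,
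$$\E[H^t]\le\sum_j\sum_{|T|\geq 2}\E[H_{j,T}^t]\le d\sum_{l\ge2}(C_td\lambda^t)^l=O(d^{3-t\beta})=o(1).$$
Hence the two posteriors are w.h.p.\ within $o(1)$ of $\mu_G$ and $\mu_O$ with $b_e$ in place of $a_e$.

{\em Single spurious parents.} Let $e=(i,j)\in\clE$, and let $Q$ be $P_j$ or $P_j\cup\{i\}$. The least squares coefficients $\hat w$ are within $O(\zeta)$ of the true weights $w^*$. So the minimum in~\eqref{eq:m} equals
$$\|(I-\Pi_Q)\epsilon_j\|^2+\hat w^\tp\big(\sigma_w^2I+(x_Q^\tp x_Q)^{-1}\big)^{-1}\hat w
=\|(I-\Pi_Q)\epsilon_j\|^2+\frac{\|w^*\|^2}{\sigma_w^2}+O(\zeta).$$
The ratio of the two determinants is $\sigma_w^2nv_e(1+O(\zeta))$. With $\tilde x=\sum_uc_e(u)\epsilon_u$, it follows that
$$\log b_e=\log\frac{\lambda}{\sqrt{v_e}}+\frac{\hat z_e^2}2+O(\zeta),\qquad
\hat z_e=\frac{\tilde x^\tp(I-\Pi_{P_j})\epsilon_j}{\|(I-\Pi_{P_j})\tilde x\|}.$$
By~\eqref{eq:W}, $\|\Pi_{P_j}\tilde x\|=O(\zeta\sqrt n)$. Also $\max_j\|\Pi_{P_j}\epsilon_j\|=O(\tau)$ w.h.p. Therefore
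$$\hat z_e=(1+O(\zeta))\,\tilde x^\tp\epsilon_j/\sqrt n+O(\zeta\tau).$$

By Bartlett's decomposition~\cite{Muir}, the lower triangular Cholesky factor of $nW$ has independent entries. Those below the diagonal are $N(0,1)$, and we take them to be the $g_{uv}$. The square of the $u$th diagonal entry is $\chi^2_{n-u+1}$. Write this factor as $\sqrt nI+\Gamma$. Then w.h.p.\ the diagonal entries of $\Gamma$ are $O(\tau)$ and $\|\Gamma\|_\op=O(\sqrt d)$. Since $c_e(j)=0$,
$$\tilde x^\tp\epsilon_j/\sqrt n=z_e+n^{-1/2}\langle\Gamma^\tp c_e,\Gamma_{j\cdot}\rangle,$$
and the row $\Gamma_{j\cdot}$ is independent of $\Gamma^\tp c_e$. By a Gaussian tail bound, the inner product is w.h.p.\ $O(\tau\sqrt d)$ for all $e$.

On $\Omega$, we conclude that $\max_e|\log(a_e/b_e)|=O(\zeta\log d)$. Then~\eqref{eq:suma} and $\beta>3$ give $\sum_e|a_e-b_e|=o(1)$, and~\eqref{eq:facts} completes the proof.
\qed

\smallskip
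\noindent{\sc Proof of Lemma~\ref{lem:field}.}
If $e$ and $f$ have heads $j$ and $j'$, then
\begin{equation}\label{eq:R}
R_{ef}=c_e^\tp c_f\ \mbox{ if }j=j',\qquad R_{ef}=c_e(j')c_f(j)\ \mbox{ if }j\ne j'.
\end{equation}
If they do not conflict, take a topological order in which both are forward, with $j$ before $j'$, say. The vector $c_e$ is supported on the nodes before $j$, so $R_{ef}=0$.

For a fixed head $j$, the Gram matrix of the vectors $c_{ij}$ is a conditional correlation matrix of $X$. Its eigenvalues lie in $[B^{-2},B^2]$. This completes~(a). Each $g_{uv}$ is used by only two heads, so for any coefficients $t_e$,
$$\Var\Big(\sum_et_ez_e\Big)\le2\sum_j\Big\|\sum_it_{ij}c_{ij}\Big\|^2\le2B^2\sum_et_e^2.$$
This gives~(b), since $\sum_fR_{ef}^2\le\|R\|_\op^2$.

For~(c), expand each $h_e$ in Hermite polynomials. The terms of degree $l\ge1$ contribute a quadratic form in the matrix $(R_{ef}^l)$. By the Schur product theorem, its norm is at most $\|R\|_\op$.
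\qed

\section{Proofs of Proposition~\ref{prop:poset} and Lemmas~\ref{lem:decouple} and~\ref{lem:stable}}\label{app:order}

We use four classical results.
\begin{itemize}
\item {\em FKG inequality}~\cite{KR}: Under a product density restricted to a set closed under coordinatewise maxima and minima, nondecreasing functions have nonnegative covariance.
\item {\em Transport inequality}~\cite{Tal,CE}: If $\gamma$ is the standard Gaussian measure conditioned on a convex set, then $W_2(\gamma',\gamma)^2\le2D(\gamma'\|\gamma)$ for every $\gamma'$, where $W_2$ is the quadratic Wasserstein distance and $D$ is relative entropy.
\item {\em DKW inequality}~\cite{Massart}: If $\Phi_d$ is the empirical distribution function of $d$ independent samples from $\Phi$, then $\Pr(\sqrt d\,\|\Phi_d-\Phi\|_\infty>t)\le2\ee^{-2t^2}$. In particular, $\E\|\Phi_d-\Phi\|_\infty^2\le1/d$.
\item {\em Pr\'ekopa's theorem}~\cite{Prek}: Marginals of log-concave functions are log-concave.
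\end{itemize}

\smallskip
\noindent{\sc Proof of Proposition~\ref{prop:poset}.}
We may assume that $d$ is large. Let $\gamma$ be the law of $y\sim N(0,I)$ conditioned on $y_u\le y_v$ for every relation $u<v$ of the partial order. This cone is convex and closed under coordinatewise maxima and minima. The order of the coordinates of $y$ has law $\nu$, and their sorted values are those of $d$ independent standard normals. The cone is invariant under adding a constant to all coordinates. So $s=\sum_vy_v$ is $N(0,d)$ and is independent of $(y_v-s/d)_v$. In particular, $s$ is independent of the order, and $\Cov(s,y_v)=1$ for every $v$.

For $e=(i,j)$, let $\gamma_e=\gamma(\cdot\,|\,y_i<y_j)$. Let $T(e)$ be the minimum of $\E\|y-y'\|_1$ over couplings of $\gamma$ and $\gamma_e$.

{\em From transport to comparisons.} If $y$ and $y'$ order $u,v$ differently, then $|y_u-y_v|\le2\max\{|y_u-y_u'|,|y_v-y_v'|\}$. Divide $\RL$ into intervals of length $1/d$. The probability that one of them contains $l$ coordinates of $y$ is at most $d/l!$. So, except with probability $d^{-2}$, each contains at most $\log d$ of them. In that case, the number of pairs ordered differently is at most $\sum_u(4d|y_u-y'_u|+2)\log d$. Hence
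\begin{equation}\label{eq:DT}
\Delta(e)\le Cd(\log d)(T(e)+1).
\end{equation}
The transport inequality gives $T(e)\le\sqrt{2d\log(1/\nu(e))}$, and~\eqref{eq:max} follows.

{\em The average transport cost.} Let $I_e=\IND\{y_i<y_j\}$. By Kantorovich duality, $\nu(e)T(e)=\sup_H\Cov(H,I_e)$, where $H$ ranges over the functions that are $1$-Lipschitz for $\|\cdot\|_1$. For such $H$, both $s+H$ and $s-H$ are nondecreasing.

Let $\psi_e(t)=\gamma(y_j>y_i\,|\,y_i=t)$. Given $y_i=t$, the vector $u=(y_v-t)_{v\ne i}$ has density proportional to $\exp\{-\|u\|^2/2-t\sum_vu_v\}$, on a set that does not depend on $t$ and is closed under maxima and minima. By FKG,
$$\psi_e'(t)=-\Cov\Big(\sum_vu_v,\,\IND\{u_j>0\}\Big)\le0.$$

Now write
\begin{equation}\label{eq:total}
\Cov(H,I_e)=\E[\Cov(H,I_e|y_i)]+\Cov(H,\psi_e(y_i)).
\end{equation}
Given $y_i$, the function $I_e$ is nondecreasing. So FKG, applied to $s-H$, bounds the first term by $\E[\Cov(s,I_e|y_i)]$. This equals $-\Cov(s,\psi_e(y_i))$, by~\eqref{eq:total} with $H=s$ and the identity $\Cov(s,I_e)=0$. Applying FKG to $s+H$ and $-\psi_e(y_i)$ bounds the second term by the same quantity. Thus
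$$\nu(e)T(e)\le-2\Cov(s,\psi_e(y_i)).$$

Fix $i$ and sum over $j$, with $\psi_{ij}=0$ when $\nu(i,j)=0$. Let $\Phi$ be the standard normal distribution function, and $\Phi_d$ the empirical distribution function of the coordinates of $y$. Then $\sum_j\psi_{ij}(y_i)=d-d\,\E[\Phi_d(y_i)|y_i]$, so
$$\sum_j\nu(i,j)T(i,j)\le2d\,\Cov(s,\Phi(y_i))+2d\,\Cov\big(s,\E[(\Phi_d-\Phi)(y_i)|y_i]\big).$$
Since $t-\Phi(t)$ is increasing, FKG shows that the first covariance is at most $\Cov(s,y_i)=1$. By Cauchy--Schwarz and DKW, the second is at most $\sqrt d\cdot d^{-1/2}=1$. Therefore $\sum_e\nu(e)T(e)\le4d^2$, and~\eqref{eq:DT} gives~\eqref{eq:avg}.
\qed

\smallskip
\noindent{\sc Proof of Lemma~\ref{lem:decouple}.}
We may normalize $\bar q$ to be a probability measure. Draw $F$ from $\bar q$, and let $F_t$ retain each member of $F$ independently with probability $t\in[0,1]$. For any function $h$ on sets, differentiating in $t$ and then using~\eqref{eq:stable} gives
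\begin{align}
\frac{d}{dt}\E h(F_t)&=\sum_G\sum_{e\notin G}\bar q(G\cup\{e\})\,\E\big[h(G_t\cup\{e\})-h(G_t)\big]\nonumber\\
&\le\bl\,\E\sum_{e\notin F_t}p_e\big[h(F_t\cup\{e\})-h(F_t)\big]_+.\label{eq:russo}
\end{align}

For $G$ with $\nu(G)>0$, define
$$Y(G)=\bl\sum_f|\nu(f|G)-p_f|,$$
and let $Y(G)=0$ otherwise. The measure $\nu(\cdot|G)$ is uniform on the linear extensions of a partial order, so Proposition~\ref{prop:poset} applies to it. Write $\Delta_G$ for the corresponding $\Delta$. For $e\notin G$,
\begin{equation}\label{eq:step}
r(G\cup\{e\})=r(G)\frac{\nu(e|G)}{p_e},\qquad Y(G\cup\{e\})\le Y(G)+\bl\Delta_G(e),
\end{equation}
where $\Delta_G(e)=0$ if $\nu(e|G)=0$. If $\nu(G)=0$, then $r$ vanishes on $G$ and on all its supersets.

Let
$$\eta=\max_{G:\,\nu(G)>0}\ \bl\sum_e\nu(e|G)\big(\ee^{3\bl\Delta_G(e)}-1\big).$$
Since $\beta>3$, we have $\bl\le d^{-3/2}(\log d)^{-2}$ for large $d$. If $\nu(e|G)\ge d^{-4}$, then~\eqref{eq:max} gives $3\bl\Delta_G(e)\le1$, and by~\eqref{eq:avg} these terms contribute $O(\bl^2d^3\log d)$. Otherwise~\eqref{eq:max} gives $3\bl\Delta_G(e)\le\frac12\log(1/\nu(e|G))$, so each summand is at most $d^{-2}$. Hence $\eta=O(\bl^2d^3\log d+\bl)$.

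Put $I=\int_0^1\E[r(F_t)Y(F_t)]\,dt$. Applying~\eqref{eq:russo} to $h=|r-1|$ and using~\eqref{eq:step},
\begin{equation}\label{eq:I}
\E|r(F)-1|\le I.
\end{equation}
To bound $I$, let $h_t=r\exp\{3(1-t)Y\}$ and $u(t)=\E h_t(F_t)$. By~\eqref{eq:step},
$$p_e\big[h_t(G\cup\{e\})-h_t(G)\big]_+\le h_t(G)\Big(|\nu(e|G)-p_e|+\nu(e|G)\big(\ee^{3\bl\Delta_G(e)}-1\big)\Big).$$
Summing over $e$, and including the derivative of $h_t$ in $t$, we obtain
$$u'(t)\le\E\big[h_t(F_t)\big(Y(F_t)+\eta-3Y(F_t)\big)\big]\le\eta u(t)-2\E[r(F_t)Y(F_t)].$$
Since $u(0)=1$, this gives $u(t)\le\ee^{\eta t}$, and then $2I\le\ee^\eta-u(1)$ by integration. But $u(1)=\E r(F)\ge1-I$ by~\eqref{eq:I}. So $I\le\ee^\eta-1$, as required.
\qed

\smallskip
\noindent{\sc Proof of Lemma~\ref{lem:stable}.}
We may assume that $F\cup\{e\}$ has no conflict. By Lemma~\ref{lem:field}(a), the variables $z_f$, $f\in F\cup\{e\}$, are then orthonormal linear functions of $g$. Complete them to orthonormal coordinates $(z_e,z_F,u)$.

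The normalizing constant $Z(g)$ of $q$ is a sum of exponentials of convex quadratic forms, with nonnegative coefficients that do not depend on $g$. So it is even and log-convex. The set $\Omega$ is symmetric and convex. By Pr\'ekopa's theorem,
$$M(t)=\iint\frac{\IND_\Omega(t,z_F,u)}{Z(t,z_F,u)}\,\ee^{-\|u\|^2/2}\,dz_F\,du$$
is even and log-concave. It is therefore nonincreasing in $|t|$, and it vanishes for $|t|>\tau$.

Each factor $\ee^{z_f^2/2}$ in the weight of a set cancels the Gaussian density of $z_f$. So, for a constant $C_F$,
$$\bar q(F)=C_F\int\ee^{-t^2/2}M(t)\,dt,\qquad
\bar q(F\cup\{e\})=C_F\frac{\lambda p_e}{\sqrt{v_e}}\int M(t)\,dt.$$
Finally, $\int M\le\tau\int_{-1}^1M\le2\tau\int\ee^{-t^2/2}M(t)\,dt$, and $v_e\ge1/B$.
\qed

\section{Proofs of Lemmas~\ref{lem:sched} and~\ref{lem:probe} and Proposition~\ref{prop:sched}}\label{app:graph}

\noindent{\sc Proof of Lemma~\ref{lem:sched}.}
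Given a graph on $N$ vertices, it is NP-hard to minimize $\sum_{uv}|t_u-t_v|$, summed over its edges, among the numberings $t$ of its vertices by $1,\ldots,N$~\cite{GJS}. Make each vertex an ordinary job. For each edge, add two urgent jobs that must follow both endpoints. For each vertex $u$, add $N-\deg u$ urgent jobs that must follow $u$. When the ordinary jobs are in the order $t$, the least possible cost is
$$\sum_{uv}2\max\{t_u,t_v\}+\sum_u(N-\deg u)t_u=\sum_{uv}|t_u-t_v|+\frac{N^2(N+1)}2.$$
So an optimal schedule gives an optimal numbering.
\qed

\smallskip
\noindent{\sc Proof of Proposition~\ref{prop:sched}.}
Let $\Lambda=\lambda d^2$. This grows like a positive power of $d=k^m$, so by taking $m$ large we can make $\Lambda$ and $1/\lambda$ exceed any given power of $k$. Let $\ell_e=\log(1+a_e)$.

{\em Moments.} For $0<t<1$ we have $\ell_e\le a_e^t/t$. It follows that $\E\ell_e$ and $\E\ell_e^2$ are at most $\lambda d^{o(1)}$. It also follows that $\E[\ell_e\ell_f]=O(\lambda^{2t})$ whenever $t(1+|R_{ef}|)$ is bounded by a constant less than~$1$.

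Let $\Xi=\sum\ell_e\ell_f$, where the sum is over two kinds of ordered pairs: distinct candidates with the same head, and pairs $e=(i,j)$, $f=(j,i)$ with $i,j$ in the cores of incomparable jobs. For the second kind, $X(P_j)$ does not involve the noise in the chain of $i$. So $v_e\ge17/16$ and $c_e(i)=v_e^{-1/2}$, and likewise for $f$. By~\eqref{eq:R}, $|R_{ef}|\le16/17$. With Lemma~\ref{lem:field}(a), this shows that all pairs in the sum have $|R_{ef}|\le1-B^{-2}$.

For a small constant $\delta$, the pairs with $|R_{ef}|\le\delta$ contribute $O(d^3\lambda^{2-4\delta})=o(1)$ to $\E\Xi$. By Lemma~\ref{lem:field}(b) there are $O(d^2)$ other pairs, and each contributes $O(\lambda^{1+c})$. So, for large $m$,
\begin{equation}\label{eq:Xi}
\Xi\le\Lambda k^{-4}\quad\mbox{w.h.p.}
\end{equation}

{\em Means.} Let $\varphi(u)=\E\log(1+u\ee^{Z^2/2})$ with $Z\sim N(0,1)$, so that $\E\ell_e=\varphi(\lambda/\sqrt{v_e})$. For $i$ in chain $J$, let $\omega_i=\varphi\big(\lambda\sqrt{1-\theta_J^2}\big)$. Since $\varphi'(u)\ge1/(1+u)$, the value of $\omega_i$ for urgent nodes exceeds its value for ordinary nodes by at least $c\lambda$.

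The function $\varphi$ is concave and $\varphi(0)=0$, so $|\E\ell_{ij}-\omega_i|\le\lambda d^{o(1)}|v_{ij}-(1-\theta_J^2)^{-1}|$. For core nodes, the variance recursion along the chain gives $|\Sigma_{ii}-(1-\theta_J^2)^{-1}|=O(4^{-k})$, and there are only $3k^2$ other nodes. For each $j$, we also have $\sum_i(\Sigma_{ii}-v_{ij})\le B\sum_{l\in P_j}\sum_i\Sigma_{il}^2=O(1)$. Hence
\begin{equation}\label{eq:means}
\sum_{(i,j)\in\clE}|\E\ell_{ij}-\omega_i|\le\lambda k^2d^{1+o(1)}\le\Lambda k^{-5}.
\end{equation}

{\em Blocks.} Cut each chain into $k^4$ blocks of consecutive nodes, of equal size. This divides the ordered pairs into $k^{10}$ rectangles. By Lemma~\ref{lem:field}(c), the sum of $\ell_e$ over the candidates in a rectangle has variance at most $\Lambda d^{o(1)}$. By Markov's inequality and~\eqref{eq:means}, for large $m$, w.h.p.\ every union $U$ of rectangles satisfies
\begin{equation}\label{eq:rect}
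\Big|\sum_{(i,j)\in U\cap\clE}(\ell_{ij}-\omega_i)\Big|\le\Lambda k^{-4}.
\end{equation}

For a topological order $\prec$ of $S^*$, let $V(\prec)=\sum_{i\prec j}\omega_i$, and let $V^*$ be the largest such value. Let $U^+$ be the union of the rectangles that contain a forward pair, and $U^-$ the union of those that contain only forward pairs. The blocks of one chain span disjoint intervals of $\prec$. So, for each ordered pair of chains, at most $2k^4$ pairs of blocks span overlapping intervals, and $|U^+\setminus U^-|\le2d^2k^{-4}$. All but $2d$ of the forward pairs are candidates. By~\eqref{eq:rect}, uniformly in $\prec$,
\begin{equation}\label{eq:V}
\sum_{e\in U^\pm\cap\clE}\ell_e=V(\prec)+o(\Lambda k^{-3}).
\end{equation}

{\em Total weights.} For $s,t\ge0$ we have $s+t-\log(\ee^s+\ee^t-1)\le st$, because the left side vanishes on the axes and its mixed derivative is at most~$1$. By induction,
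$$\log\Big(1+\sum_ia_{ij}\Big)\ge\sum_i\ell_{ij}-\sum_{i<i'}\ell_{ij}\ell_{i'j}$$
for any set of candidates with head $j$. Apply this to the candidates in $U^-$, for an order that attains $V^*$. Any choice of at most one of them per head is acyclic. So, by~\eqref{eq:Xi} and~\eqref{eq:V}, the normalizing constant of $\mu_G$ is at least $\exp\{V^*-o(\Lambda k^{-3})\}$.

On the other hand, if $\prec$ is a topological order of $S^*\cup F$, then $F\subseteq U^+$. The subsets of $U^+\cap\clE$ have total weight at most $\exp\{\sum_{e\in U^+\cap\clE}\ell_e\}$, and there are at most $2^{k^{10}}$ possible sets $U^+$. So the $\mu_G$-probability that $S^*\cup F$ has a topological order with $V(\prec)<V^*-\Lambda k^{-3}$ is at most
$$2^{k^{10}}\exp\{-\Lambda k^{-3}/2\}=o(1).$$

{\em Rounding.} Let $N(\prec)$ be the number of pairs in which an ordinary node precedes an urgent node. Then $V(\prec)$ is a constant minus $N(\prec)$ times the difference between the two values of $\omega_i$. Let $\mathrm{OPT}$ be the optimal cost. Listing whole chains in the order of an optimal schedule gives $N=h^2\,\mathrm{OPT}$. So $V(\prec)\ge V^*-\Lambda k^{-3}$ implies
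$$N(\prec)\le h^2\,\mathrm{OPT}+O(d^2k^{-3})=h^2\big(\mathrm{OPT}+O(1/k)\big).$$
The expected cost of the rounded schedule is at most $N(\prec)/(h-3k)^2\le\mathrm{OPT}+O(1/k)$. Costs are integers, so this schedule is optimal with probability $1-O(1/k)$.
\qed

\smallskip
\noindent{\sc Proof of Lemma~\ref{lem:probe}.}
There are at least $h^2/10$ pairs $(i,j)$ in the two middle thirds, and they are candidates in both directions. By the Gaussian tail estimate, each has $a_{ij}\ge\log d$ with probability at least $\lambda d^{-o(1)}$. The number of such pairs therefore has mean at least $\Lambda k^{-2-o(1)}$. By Lemma~\ref{lem:field}(c), its variance is at most $2B^2$ times its mean. So w.h.p.\ it exceeds $\Lambda k^{-3}$.

If such a pair violates one of the other two conditions, then
$$\ell_{ij}\Big(\ell_{ji}+\sum_{i'\ne i}\ell_{i'j}\Big)\ge\frac1{2\log d}.$$
By~\eqref{eq:Xi}, w.h.p.\ this happens for at most $2\Lambda k^{-4}\log d=o(\Lambda k^{-3})$ pairs.
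\qed

\begin{thebibliography}{99}

\bibitem{BD} R. Bubley and M. Dyer. Faster random generation of linear extensions. {\em Discrete Math.}, 201, 1999.

\bibitem{CCZ} H. Chang, J. Cai, and Q. Zhou. Order-based structure learning without score equivalence. {\em Biometrika}, 111, 2024.

\bibitem{CNB} A. Chaudhuri, Y. Ni, and A. Bhattacharya. Consistent Bayesian causal discovery for structural equation models with equal error variances. arXiv:2509.15197, 2025.

\bibitem{CDW} W. Chen, M. Drton, and Y.S. Wang. On causal discovery with an equal-variance assumption. {\em Biometrika}, 106, 2019.

\bibitem{CHM} D.M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. {\em J. Mach. Learn. Res.}, 5, 2004.

\bibitem{CE} D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. {\em Arch. Ration. Mech. Anal.}, 161, 2002.

\bibitem{EW} B. Ellis and W.H. Wong. Learning causal Bayesian network structures from experimental data. {\em J. Amer. Statist. Assoc.}, 103, 2008.

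\bibitem{FK} N. Friedman and D. Koller. Being Bayesian about network structure. {\em Mach. Learn.}, 50, 2003.

\bibitem{GJS} M.R. Garey, D.S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. {\em Theoret. Comput. Sci.}, 1, 1976.

\bibitem{KR} S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities, I. {\em J. Multivariate Anal.}, 10, 1980.

\bibitem{KS} M. Koivisto and K. Sood. Exact Bayesian structure discovery in Bayesian networks. {\em J. Mach. Learn. Res.}, 5, 2004.

\bibitem{KM} J. Kuipers and G. Moffa. Partition MCMC for inference on acyclic digraphs. {\em J. Amer. Statist. Assoc.}, 112, 2017.

\bibitem{KSTZ} S. Kumar, P. Sarkar, K. Tian, and Y. Zhu. Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798, 2025.

\bibitem{Lawler} E.L. Lawler. Sequencing jobs to minimize total weighted completion time subject to precedence constraints. {\em Ann. Discrete Math.}, 2, 1978.

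\bibitem{LDWK} V. Lungu, A. Dhir, M. van der Wilk, and I. Kontoyiannis. The relative value of interventional and observational samples in Bayesian causal linear Gaussian models. arXiv:2603.26460, 2026.

\bibitem{LSKM} V. Lungu, J. Shaska, I. Kontoyiannis, and U. Mitra. Bayesian causal discovery: Posterior concentration and optimal detection. arXiv:2507.16529, 2025.

\bibitem{Massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\em Ann. Probab.}, 18, 1990.

\bibitem{Muir} R.J. Muirhead. {\em Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem{PB} J. Peters and P. B\"uhlmann. Identifiability of Gaussian structural equation models with equal error variances. {\em Biometrika}, 101, 2014.

\bibitem{Prek} A. Pr\'ekopa. On logarithmic concave measures and functions. {\em Acta Sci. Math. (Szeged)}, 34, 1973.

\bibitem{SM} J. Shaska and U. Mitra. Causal link discovery with unequal edge error tolerance. arXiv:2507.21570, 2025.

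\bibitem{Shepp} L.A. Shepp. The XYZ conjecture and the FKG inequality. {\em Ann. Probab.}, 10, 1982.

\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. {\em Geom. Funct. Anal.}, 6, 1996.

\bibitem{Versh} R. Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{YWJ} Y. Yang, M.J. Wainwright, and M.I. Jordan. On the computational complexity of high-dimensional Bayesian variable selection. {\em Ann. Statist.}, 44, 2016.

\bibitem{ZC} Q. Zhou and H. Chang. Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. {\em Ann. Statist.}, 51, 2023.

\end{thebibliography}

\end{document}
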